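# Sharp Rates for Amortizing Gaussian Process Inference with Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a latent neural process of a given size can match the Gaussian process predictive on $n$ random context points. Young (2026a) bounded the expected Kullback–Leibler (KL) divergence by a sum containing a non-vanishing term and two terms that were not fully estimated, and asked for lower bounds. For every continuous kernel, with eigenvalues $\lambda_j$, we prove that the best model whose predictive means span $m$ dimensions has divergence of order $\sum_{j>m}\min(\lambda_j,n\lambda_j^2)$. For Matérn-$\nu$ kernels on $[0,1]^{d_x}$, the optimum with $d$ mean-aggregated features and $d$ latent coordinates is $\Theta(\min\{d^{-2\nu/d_x},nd^{-1-4\nu/d_x}\})$. For $d$ up to a fixed fraction of $n$, nonlinear decoders do not improve this rate. For squared-exponential kernels the optimum is $\exp(-\Theta(d^{1/d_x}\log d))$, which corrects the previously stated rate. We also find the sharp Matérn rate for the noise-free predictive, whose variance vanishes as $n$ grows.

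## 1 Introduction

Exact Gaussian process (GP) regression solves an $n\times n$ linear system for each new data set (Rasmussen and Williams, 2006). A latent neural process (LNP; Garnelo et al., 2018) instead averages $d$ features over the context and passes the average through a fixed map. We ask how much accuracy this must cost.

Related questions have been studied for low-rank GP methods. Burt et al. (2020) bound the number of inducing points needed to approximate the whole posterior process. Daskalakis et al. (2021) bound the divergence caused by low-rank kernel approximations. Nieman et al. (2022) show that about $n^{d_x/(2\nu+d_x)}$ inducing variables preserve the contraction rate. For a fixed design, Spantini et al. (2015) and Carere and Lie (2025) identify optimal low-rank posterior means. None of these requires the context to pass through an average of $d$ numbers.

The closest work is Young (2026a). For an LNP with Mercer location features, its main theorem states

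$$
\mathbb E_C\,\mathrm{KL}\le\frac{3}{2\sigma_\ell^4}\Big(\Lambda^2\kappa+\frac{\Lambda^2\sigma^2}{n}+C_S\,\tau_d(x_*)+O\Big(\frac{d^2}{n}\Big)+R_d^{\rm info}\Big)+\mathcal A(d,n).\tag{1}
$$

Here $\tau_d$ is the Mercer tail at the target, $\sigma_\ell^2$ is a variance floor, and $\Lambda^2\kappa$ is a constant attributed to label contamination. The information loss $R_d^{\rm info}$ is not bounded, nor is the error of the predictive mean, which is placed in $\mathcal A$. The theorem also needs a tail condition, verified for Matérn kernels when $d\gtrsim n^{d_x/(2\nu)}$. Young (2026b) gives obstructions to exact representation and a principal-component lower bound for a fixed noiseless design. Kang et al. (2026) approximate the GP predictive by transformers that retain all $n$ context points.

We replace (1) by matching upper and lower bounds for the best model of each size. We prove: (i) an explicit pointwise bound for the architecture of (1), with no constant term, unestimated term or tail condition; (ii) the optimal divergence at each rank, for every kernel; (iii) the optimal rate in the representation dimension for Matérn and squared-exponential (SE) kernels; and (iv) Matérn lower bounds that allow arbitrary decoders, or nonlinear encoders at the price of a logarithm. The main tool for the upper bounds is an inequality that controls the predictive divergence by the $L^2$ distance between kernels (Theorem 4).

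## 2 Setup

### 2.1 Gaussian Process

Let $\mathcal X\subset\mathbb R^{d_x}$ be compact, let $\mu$ be a probability measure with full support, and let $f\sim\mathcal{GP}(0,k)$ with $k$ continuous. The context $C=(X,y)$ has i.i.d. locations $x_1,\dots,x_n\sim\mu$ and labels $y_i=f(x_i)+\epsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The target $x_*\sim\mu$ is independent of these. Put $\kappa=\sup_xk(x,x)$ and $V=\kappa+\sigma^2$.

We write $\bar f(x)$ and $v(x)$ for the posterior mean and variance of $f(x)$, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The kernel operator $T$ on $L^2(\mu)$ has eigenpairs $(\lambda_j,e_j)$, with $\lambda_1\ge\lambda_2\ge\cdots$ and zero eigenvalues omitted. Define

$$
\tau_d(x)=\sum_{j>d}\lambda_je_j(x)^2,\qquad B_n(m)=\sum_{j>m}\frac{n\lambda_j^2}{n\lambda_j+2V}.
$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on $n$ or on the size of the model.

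**Assumption 1.** In statements about Matérn or SE kernels, $\mathcal X=[0,1]^{d_x}$ and $\mu$ has a density bounded above and away from zero.

For the Matérn-$\nu$ kernel, with any $\nu>0$, set

$$
\alpha=2\nu/d_x,\qquad N=n^{1/(1+\alpha)},\qquad \beta_n(d)=\min\{d^{-\alpha},\,nd^{-1-2\alpha}\}.
$$

Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\nu+d_x/2}$ with an equivalent norm. The embedding of this space into $L^2$ has singular values of order $j^{-(\nu+d_x/2)/d_x}$ (Edmunds and Triebel, 1996, §3.3). Hence

$$
\lambda_j\asymp j^{-1-\alpha},\qquad B_n(m)\asymp\beta_n(m).\tag{2}
$$

### 2.2 Latent Neural Process

We use the class of Young (2026a).

**Definition 1 (LNP).** An LNP of *width* $d$ has an encoder $h(x,y)=h_0(x)+h_1(x)y\in\mathbb R^d$ with $h_0,h_1$ bounded, and representation $r=\frac1n\sum_ih(x_i,y_i)$. Its latent variable is $z\sim\mathcal N(\mu_z(r),\Sigma_z(r))$ in $\mathbb R^{d_z}$, and its decoder is $\mathcal N(w(x_*)^\top z+b(x_*),\sigma_d^2)$. The predictive is Gaussian, with mean and variance

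$$
\hat f(x_*)=w(x_*)^\top\mu_z(r)+b(x_*),\qquad \hat t=w(x_*)^\top\Sigma_z(r)w(x_*)+\sigma_d^2 .
$$

We require $\hat t\le\sigma_u^2$ for a fixed constant $\sigma_u^2\ge2V$. The maps may depend on $n,k,\mu,\sigma$.

The *rank* of a predictor is the dimension of the affine span of its mean functions $\hat f$ as $C$ varies. An LNP has rank at most $d_z$.

### 2.3 Predictive KL Divergence

For $s\in\{\sigma^2,0\}$ and a predictor $q$, let

$$
p_s=\mathcal N(\bar f(x_*),v(x_*)+s),\qquad \mathcal R_s(q)=\mathbb E_{C,x_*}\mathrm{KL}(p_s\,\|\,q).
$$

The choice $s=\sigma^2$ predicts a new label, and we abbreviate $\mathcal R=\mathcal R_{\sigma^2}$. The choice $s=0$ predicts $f(x_*)$. Bound (1) is written for $s=0$ and assumes $v\ge\sigma_\ell^2$. That assumption cannot hold uniformly in $n$, since $\mathbb Ev(x_*)\to0$ by Lemma 1. We treat both choices.

We repeatedly use

$$
\mathrm{KL}\big(\mathcal N(a,t)\,\|\,\mathcal N(\hat a,\hat t)\big)=\frac{(a-\hat a)^2}{2\hat t}+\frac12\Big(\frac t{\hat t}-1-\log\frac t{\hat t}\Big),\tag{3}
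$$

$$
\frac{(t-\hat t)^2}{2\max(t,\hat t)^2}\le\frac t{\hat t}-1-\log\frac t{\hat t}\le\frac{(t-\hat t)^2}{t\,\hat t}.\tag{4}
$$

The left inequality is Taylor's theorem. The right follows from $-\log u\le1/u-1$.

## 3 The Three Costs

### 3.1 Label Contamination

Dependence of the predicted variance on the labels is small in any accurate model.

**Proposition 1.** Every LNP satisfies $\mathbb E\,\mathrm{Var}(\hat t\mid X,x_*)\le4\sigma_u^4\,\mathcal R_s(q)$.

*Proof.* The true variance $t=v(x_*)+s$ is a function of $(X,x_*)$, so the left side is at most $\mathbb E(\hat t-t)^2$. Apply (3) and (4). ∎

Accurate models exist within the architecture of (1), even when every coordinate of $r$ depends on the labels.

**Theorem 1 (Pointwise Bound for the Mercer Encoder).** Let $\sigma_\ell>0$ satisfy $v(x_*)+s\ge\sigma_\ell^2\ge s$ for all $X$ and $x_*$. There is an LNP with $h_0=(\sqrt{\lambda_j}e_j)_{j\le d}$, $d_z=d$, affine $\mu_z$ and constant $\Sigma_z$ such that, at every $x_*$,

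$$
\mathbb E_C\,\mathrm{KL}(p_s\,\|\,q)\le\frac1{2\sigma_\ell^2}\Big(\tau_d(x_*)+\sum_{j\le d}\min\Big\{\lambda_j,\frac{2V}n\Big\}e_j(x_*)^2\Big).
$$

*Proof sketch.* The representation yields unbiased estimates of the first $d$ Karhunen–Loève coefficients, and we shrink them linearly. The proof is in Appendix A.1.

**Remark 1.** For $s=\sigma^2$ the hypothesis holds with $\sigma_\ell=\sigma$. For $s=0$ it is the variance floor of (1). The second term averages to at most $2Vd/n$, and it replaces all the terms of (1) other than $\tau_d$.

### 3.2 Information Bottleneck

The latent dimension and the width each impose a lower bound.

**Theorem 2 (Rank Lower Bound).** For every kernel, a Gaussian predictor with rank at most $m$ and variance at most $\sigma_u^2$ has $\mathcal R_s(q)\ge B_n(m)/(2\sigma_u^2)$.

*Proof sketch.* The posterior mean is at least as accurate as the estimator of Theorem 1 in every direction of $L^2(\mu)$. This bounds its covariance operator from below. The proof is in Appendix A.1.

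**Theorem 3 (Width Lower Bounds).** For a Matérn kernel there is $c>0$ such that the following hold for both values of $s$.

(a) Let $r\in\mathbb R^d$ be affine in $y$ for each $X$. Let $q$ be any distribution depending measurably on $(x_*,X,r)$. If $d\le cn$, then
$$
\mathcal R_s(q)\gtrsim\log\Big(1+\frac{\beta_n(d)}{s+N^{-\alpha}}\Big).
$$

(b) Let $r\in\mathbb R^d$ be any measurable function of $C$, scaled so that $\mathbb E|r|^2\le1$. Let $q$ be Gaussian with variance at most $\sigma_u^2$ and mean function $F(r)$, where $F:\mathbb R^d\to L^2(\mu)$ is $L_F$-Lipschitz. Put $\bar d=d\log(n+2+L_F)$. If $\bar d\le cn$, then $\mathcal R_s(q)\gtrsim\beta_n(\bar d)$.

*Proof sketch.* After $O(m)$ smooth directions are removed, the posterior mean retains variance of order $\beta_n(m)$. Even conditionally on $X$, that variance is spread over $\gtrsim m$ directions. A summary that resolves far fewer directions misses most of it. The proof is in Appendix A.4.

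**Remark 2.** Part (a) lets the decoder see every location and assumes neither Gaussianity nor a variance cap. Some restrictions are unavoidable: $r=y$ loses nothing in (a) when $d=n$, and one measurable real number can encode the whole context in (b).

### 3.3 Amortization Gap

To attain the lower bounds we let the LNP perform exact inference in a surrogate model. The surrogate uses the diagonal correction of Snelson and Ghahramani (2006). Pooling Gaussian natural parameters is the idea behind Bayesian context aggregation (Volpp et al., 2021) and the second-order pooling of Young (2026a).

**Definition 2 (Surrogate LNP).** Let $\varphi:\mathcal X\to\mathbb R^m$ be measurable, put $\tilde k(x,x')=\varphi(x)^\top\varphi(x')$, and suppose

$$
\tilde\sigma^2(x):=\sigma^2+k(x,x)-\tilde k(x,x)\ge\sigma^2/2\quad\text{for all }x.\tag{5}
$$

Use the encoder $h(x,y)=\tilde\sigma^{-2}(x)\big(\varphi(x)\varphi(x)^\top,\varphi(x)y\big)$, storing the matrix in an orthonormal basis of $\operatorname{span}_x\varphi(x)\varphi(x)^\top$. For $r=(A,g)$, give the first $m$ latent coordinates the law

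$$
\mathcal N\big(n(I+nA)^{-1}g,\ (I+nA)^{-1}\big)
$$

and decoder weights $\varphi(x_*)$. Add one independent $\mathcal N(0,1)$ coordinate with weight $(\tilde\sigma^2(x_*)-\sigma^2/2)^{1/2}$. Set $b=0$ and $\sigma_d^2=\sigma^2/2$.

This LNP returns the exact label predictive of a GP with kernel $\tilde k$ and noise variance $\tilde\sigma^2(x)$. Its variance lies in $[\sigma^2/2,V]$, its rank is at most $m$, and $d_z=m+1$. Since row rank equals column rank, its width is

$$
m+\dim\operatorname{span}\{\varphi_j\varphi_l:j,l\le m\}.\tag{6}
$$

Its recognition maps can be made Lipschitz without changing any rate below (Appendix A.7).

**Theorem 4 (Stability of the Predictive).** The surrogate LNP satisfies

$$
\mathcal R(q)\le\frac{2V}{\sigma^6}\,n\,\|k-\tilde k\|_{\mu\otimes\mu}^2.\tag{7}
$$

Suppose also that $k'(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $\tilde k(x,x')=\langle\tilde\Phi(x),\tilde\Phi(x')\rangle$ in one Hilbert space, and that $k-k'$ is positive semidefinite. Then, with a constant depending only on $\kappa$ and $\sigma$,

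$$
\mathcal R(q)\lesssim n\|k-k'\|_{\mu\otimes\mu}^2+\int\|\Phi-\tilde\Phi\|^2\,d\mu.\tag{8}
$$

*Proof sketch.* An exact identity combines the mean and variance errors into one diagonal entry of a matrix indexed by the target and the context points. These $n+1$ points are exchangeable, so in expectation the entry equals the normalized trace. The proof is in Appendix A.2.

**Remark 3.** The width (6) is at most $m(m+3)/2$. For polynomial or piecewise polynomial features it is $O(m)$, because multiplication only doubles the degree. Redundancy of this kind has been used to speed up GP computations (Yadav et al., 2021; Viset et al., 2024). Theorem 4 lets us show that such features also attain the optimal accuracy.

## 4 Combined Two-Sided Bound

Let $\mathcal R^*(n,d)$ be the infimum of $\mathcal R(q)$ over LNPs whose width and latent dimension are at most $d$. Let $\mathcal R_0^*(n,d)$ be the infimum of $\mathcal R_0(q)$ over width-$d$ encoders from Definition 1 followed by an arbitrary decoder.

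**Theorem 5 (Optimal Predictive KL).**

(i) *Every kernel.* For all $n,m\ge1$,
$$
\frac{B_n(m)}{2\sigma_u^2}\le\inf_{\text{LNPs of rank}\,\le m}\mathcal R(q)\le c(\kappa,\sigma)\,B_n(m).
$$

(ii) *Matérn kernels.* For all $n,d\ge1$,
$$
\mathcal R^*(n,d)\asymp\min\big\{d^{-2\nu/d_x},\ n\,d^{-1-4\nu/d_x}\big\}.
$$

(iii) *SE kernels.* There are $c,c',d_0>0$ such that for all $n\ge1$ and $d\ge d_0$,
$$
\exp(-c'd^{1/d_x}\log d)\le\mathcal R^*(n,d)\le\exp(-c\,d^{1/d_x}\log d).
$$

(iv) *Matérn kernels, noise-free predictive.* There is $c>0$ such that for $1\le d\le cn$,
$$
\mathcal R_0^*(n,d)\asymp\log\Big(1+(N/d)^{1+4\nu/d_x}\Big),\qquad N=n^{d_x/(2\nu+d_x)}.
$$

*Proof.* (i) The lower bound is Theorem 2. For the upper bound take $\varphi=(\sqrt{\lambda_j}e_j)_{j\le m}$, which satisfies (5). Let $k'$ be the Mercer truncation at $m'=\max\{m,\#\{j:n\lambda_j>2V\}\}$. Then (8) gives

$$
\mathcal R(q)\lesssim n\sum_{j>m'}\lambda_j^2+\sum_{m<j\le m'}\lambda_j\lesssim B_n(m).
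$$

(ii) The lower bound follows from Theorem 2 and (2). For $d$ above a constant $d_0$, use the piecewise polynomial surrogate of Lemma 2 with $J\asymp d^{1/d_x}$, chosen so that its width and latent dimension are at most $d$. Then (7) gives $\mathcal R\lesssim nd^{-1-2\alpha}$, and (8) with $k'=k$ gives $\mathcal R\lesssim d^{-\alpha}$. For $d\le d_0$, Theorem 1 gives $\mathcal R\le\kappa/(2\sigma^2)\lesssim\beta_n(d)$.

(iii) This is proved in Appendix A.5.

(iv) We have $\beta_n(d)N^\alpha=\min\{(N/d)^\alpha,(N/d)^{1+2\alpha}\}$. Also $\log(1+u^\alpha)\asymp\log(1+u^{1+2\alpha})$ for $u\ge1$. Theorem 3(a) therefore gives the lower bound. The upper bound is proved in Appendix A.6. ∎

**Remark 4.** Averaged over $x_*$, the term $\tau_d$ in (1) has order $d^{-\alpha}$ for Matérn kernels. For $d\le N$, the entire optimal divergence $\mathcal R^*$ has that order. For $d>N$ it is smaller by the factor $(N/d)^{1+\alpha}$.

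**Remark 5.** Young (2026a) states the SE rate $e^{-cd^{2/d_x}}$, based on the same decay for the eigenvalues. That decay holds for the periodized SE kernel, but it fails for the SE kernel on the cube. Appendix A.5 shows $\int\tau_d\,d\mu\ge\lambda_{d+1}\ge\exp(-O(d^{1/d_x}\log d))$.

## 5 Discussion

Young (2026a) asked for matching lower bounds, and whether the dependence on the spectral tail can be made quadratic. Theorem 5(i) answers both questions for the predictive divergence at a given rank. An omitted eigendirection costs order $\lambda_j$ when $\lambda_j\gtrsim1/n$, and order $n\lambda_j^2$ otherwise.

For Matérn kernels, label contamination and amortization change the optimal divergence by at most a constant factor. Accuracy $\varepsilon$ requires size of order $\min\{\varepsilon^{-1/\alpha},(n/\varepsilon)^{1/(1+2\alpha)}\}$, and pooling a full matrix of second moments is unnecessary. Within the range $d\le cn$, the noise-free divergence can tend to zero exactly when $d/N\to\infty$. In the range of Theorem 3(b), deeper encoders save at most a logarithmic factor in width, provided the decoder's Lipschitz constant is polynomial in $n$.

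These results concern the best model in a class. Since $\mathcal R(q)$ differs from the expected predictive log loss by a constant, a model with excess log loss $\eta$ within the class has divergence $\mathcal R^*+\eta$. We do not bound $\eta$ for any training algorithm. The two-sided bounds average over the target, and the width bounds do not cover target-dependent representations such as cross-attention. For general kernels we determine the optimal rank, while the optimal width remains open.

## A Proofs

### A.1 Proofs of Theorems 1 and 2

We use a classical orthogonal series estimator. Related bounds appear in work on GP learning curves (Sollich and Halees, 2002).

Let $h_0=(\sqrt{\lambda_j}e_j)_{j\le d}$ and $h_1=h_0/\sigma$. Then

$$
U_j=\frac1n\sum_ie_j(x_i)(y_i+\sigma)-\sigma\int e_j\,d\mu,\qquad j\le d,
$$

is an affine function of $r$. Put

$$
\vartheta=\frac{2V}n,\qquad\gamma_j=\frac{\lambda_j\vartheta}{\lambda_j+\vartheta}\le\min(\lambda_j,\vartheta),\qquad\hat f_d=\sum_{j\le d}\frac{\lambda_j}{\lambda_j+\vartheta}U_je_j .
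$$

**Lemma 1.** For every $x$,

$$
\mathbb E(f(x)-\hat f_d(x))^2\le\sum_{j\le d}\gamma_je_j(x)^2+\tau_d(x).\tag{9}
$$

Moreover $\mathbb Ev(x_*)\le\sum_j\gamma_j$, and every orthogonal projection $\Pi$ on $L^2(\mu)$ whose range has codimension at most $m$ satisfies

$$
\mathbb E\|\Pi\bar f\|_\mu^2\ge B_n(m).\tag{10}
$$

*Proof.* Let $f_j=\langle f,e_j\rangle_\mu$, $\eta_j=U_j-f_j$ and $e=(e_j)_{j\le d}$. Given $f$, the context pairs are i.i.d. and $\mathbb E[\eta\mid f]=0$. Thus $\eta$ is uncorrelated with $f$, and

$$
\operatorname{Cov}(\eta)\preceq\tfrac1n\mathbb E\big[(y_1+\sigma)^2e(x_1)e(x_1)^\top\big]\preceq\tfrac{V+\sigma^2}{n}I\preceq\vartheta I.
$$

The first $d$ coefficients of $f-\hat f_d$ are $(\vartheta f_j-\lambda_j\eta_j)/(\lambda_j+\vartheta)$. Their covariance is therefore at most $\operatorname{diag}(\gamma_j)$. They are uncorrelated with the remaining coefficients $f_j$, $j>d$. This proves (9). Since $\bar f$ minimizes mean squared error, integrating and letting $d\to\infty$ bounds $\mathbb Ev(x_*)$.

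For any $g\in L^2(\mu)$,

$$
\mathbb E\langle\bar f,g\rangle^2=\langle g,Tg\rangle-\mathbb E\langle f-\bar f,g\rangle^2\ge\langle g,Tg\rangle-\mathbb E\langle f-\hat f_d,g\rangle^2\ge\sum_{j\le d}(\lambda_j-\gamma_j)\langle g,e_j\rangle^2 .
$$

Letting $d\to\infty$ gives $\mathbb E[\bar f\otimes\bar f]\succeq\sum_j(\lambda_j-\gamma_j)e_j\otimes e_j$. The numbers $\lambda_j-\gamma_j=n\lambda_j^2/(n\lambda_j+2V)$ are nonincreasing, so Ky Fan's principle gives (10). ∎

*Proof of Theorem 1.* Take $w=(e_j)_{j\le d}$, mean $\hat f_d$, $\Sigma_z=\operatorname{diag}(\gamma_j)$ and $\sigma_d^2=\sigma_\ell^2$. Then $\hat t=\sigma_\ell^2+\Gamma\le2V$, where $\Gamma=\sum_{j\le d}\gamma_je_j(x_*)^2$. By (9), at $x_*$,

$$
\mathbb E[(\bar f-\hat f_d)^2+v+s]=\mathbb E(f-\hat f_d)^2+s\le\hat t+\tau_d .
$$

Now (3) gives $2\,\mathbb E_C\mathrm{KL}\le\tau_d/\hat t+\log(\hat t/\sigma_\ell^2)\le(\tau_d+\Gamma)/\sigma_\ell^2$. ∎

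*Proof of Theorem 2.* By (3), $\mathcal R_s(q)\ge\mathbb E\|\bar f-\hat f\|_\mu^2/(2\sigma_u^2)$. If the right side is finite, $\hat f$ lies almost surely in an affine subspace of $L^2(\mu)$ of dimension at most $m$. Let $\Pi$ project onto the orthogonal complement of its direction space. Then $\Pi\hat f$ is deterministic and $\Pi\bar f$ is centered, so $\mathbb E\|\bar f-\hat f\|_\mu^2\ge\mathbb E\|\Pi\bar f\|_\mu^2$. Apply (10). ∎

### A.2 Proof of Theorem 4

Put $x_0=x_*$. Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of the labels at $x_0,\dots,x_n$ under the true and surrogate models. Then $\Sigma\succeq\sigma^2I$ and $\tilde\Sigma\succeq\frac12\sigma^2I$. By (5), $\Delta=\Sigma-\tilde\Sigma$ has zero diagonal. Its other entries are $(k-\tilde k)(x_i,x_l)$.

**An identity for the two errors.** Let $t,\tilde t$ be the two predictive variances of $y_0$. Let $a,\tilde a\in\mathbb R^{n+1}$ be the label weights of the two predictive means, with $a_0=\tilde a_0=0$. Put $\iota=(1,0,\dots,0)^\top$, $u=\iota-a$ and $\tilde u=\iota-\tilde a$. The leave-one-out formulas (Rasmussen and Williams, 2006, §5.4.2) read

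$$
\Sigma u=t\iota,\qquad\tilde\Sigma\tilde u=\tilde t\iota.\tag{11}
$$

Given the locations, the expected squared difference of the means is $\delta^2=(\tilde u-u)^\top\Sigma(\tilde u-u)$. By (11),

$$
\Delta\tilde u=\Sigma\big[(\tilde u-u)+(1-\tilde t/t)u\big],\qquad(\tilde u-u)^\top\Sigma u=0,\qquad u^\top\Sigma u=t.
$$

Consequently

$$
\tilde u^\top\Delta\Sigma^{-1}\Delta\tilde u=\delta^2+\frac{(t-\tilde t)^2}{t}.\tag{12}
$$

**Exchangeability.** By (3) and (4), the divergence averaged over the labels is at most (12) divided by $2\tilde t$. Substituting $\tilde u=\tilde t\,\tilde\Sigma^{-1}\iota$ and using $\tilde t\le V$ gives

$$
\mathcal R(q)\le\frac V2\,\mathbb E\big(\tilde\Sigma^{-1}\Delta\Sigma^{-1}\Delta\tilde\Sigma^{-1}\big)_{00}=\frac{V}{2(n+1)}\,\mathbb E\big\|\tilde\Sigma^{-1}\Delta\Sigma^{-1/2}\big\|_F^2.\tag{13}
$$

The equality holds because the points are i.i.d. and permuting them permutes the matrix. The squared norm is the Fisher divergence (Hyvärinen, 2005) between the two label distributions. It is at most $4\sigma^{-6}\|\Delta\|_F^2$, and $\mathbb E\|\Delta\|_F^2=n(n+1)\|k-\tilde k\|^2_{\mu\otimes\mu}$. This proves (7).

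**The mixed bound.** Let $\mathsf F,\tilde{\mathsf F}$ be the operators into $\mathbb R^{n+1}$ with rows $\Phi(x_i),\tilde\Phi(x_i)$, and put $W=\mathsf F-\tilde{\mathsf F}$. Then

$$
\Delta=\Delta'+W\mathsf F^*+\tilde{\mathsf F}W^*-\operatorname{diag}\big(\|\Phi(x_i)\|^2-\|\tilde\Phi(x_i)\|^2\big),
$$

where $\Delta'$ is the off-diagonal part of the kernel matrix of $k-k'$.

Since $\mathsf F\mathsf F^*\preceq\Sigma$ and $\tilde{\mathsf F}\tilde{\mathsf F}^*\preceq\tilde\Sigma$, we have $\|\mathsf F^*\Sigma^{-1/2}\|_{\rm op}\le1$ and $\|\tilde\Sigma^{-1}\tilde{\mathsf F}\|_{\rm op}\le\sqrt2/\sigma$. Both feature maps have norm at most $\sqrt V$, so the diagonal term has Frobenius norm at most $2\sqrt V\|W\|_{\rm HS}$. Hence

$$
\|\tilde\Sigma^{-1}\Delta\Sigma^{-1/2}\|_F^2\lesssim\|\Delta'\|_F^2+\|W\|_{\rm HS}^2 .
$$

Taking expectations in (13) proves (8). ∎

### A.3 Piecewise Polynomial Approximation of Matérn Kernels

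Fix an integer $L>2\nu+d_x/2$ and partition $\mathcal X$ into $J^{d_x}$ equal cubes. Let $P$ be the Lebesgue-orthogonal projection onto functions that are polynomials of degree less than $L$ on each cube. Let $\Phi(x)=k(x,\cdot)$ in the RKHS, and let $\tilde\Phi=P\Phi$, with $P$ acting on $x$. Define

$$
\tilde k(x,x')=\langle\tilde\Phi(x),\tilde\Phi(x')\rangle,\qquad\rho(x,x')=\big((I-P)k(\cdot,x')\big)(x)=\langle\Phi(x)-\tilde\Phi(x),\Phi(x')\rangle .
$$

**Lemma 2.** Uniformly in $x$ and $x'$,

$$
\|\Phi(x)-\tilde\Phi(x)\|^2+|\rho(x,x')|\lesssim J^{-2\nu},\tag{14}
$$

$$
\|\rho(x,\cdot)\|_\mu^2+\|\rho(\cdot,x')\|_\mu^2+\|k-\tilde k\|_{\mu\otimes\mu}^2\lesssim J^{-4\nu-d_x}.\tag{15}
$$

For $J$ above a constant, $\tilde k$ defines a surrogate LNP whose width and latent dimension are $O(J^{d_x})$.

*Proof.* By Assumption 1 we may use Lebesgue norms. Write $k(x,x')=\int\chi_\omega(x)\overline{\chi_\omega(x')}S(\omega)\,d\omega$, where $\chi_\omega(x)=e^{i\omega\cdot x}$ and $S(\omega)\asymp(1+|\omega|^2)^{-\nu-d_x/2}$.

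On each cube, $P$ reproduces polynomials of degree less than $L$. By scaling, it is bounded in the supremum norm uniformly in $J$. Taylor's theorem gives

$$
\|(I-P)\chi_\omega\|_\infty\lesssim\theta(\omega):=\min(1,|\omega|/J)^L .
$$

Splitting the integrals at $|\omega|=J$ and using the choice of $L$,

$$
\int\theta^2S\le\int\theta S\lesssim J^{-2\nu},\qquad\int\theta^2S^2\lesssim J^{-4\nu-d_x}.
$$

Now

$$
\|\Phi(x)-\tilde\Phi(x)\|^2=\int|(I-P)\chi_\omega(x)|^2S\,d\omega,\qquad\rho(x,x')=\int(I-P)\chi_\omega(x)\,\overline{\chi_\omega(x')}\,S\,d\omega .
$$

These give (14). Plancherel's theorem in $x'$ gives the first bound in (15).

For the second, split $k(\cdot,x')=g_1+g_2$ into frequencies below and above $J$. Plancherel's theorem gives $\|(I-P)g_2\|_{L^2}^2\lesssim\int_{|\omega|>J}S^2$. The Bramble–Hilbert inequality $\|(I-P)g\|_{L^2}\lesssim J^{-L}|g|_{H^L}$ (Brenner and Scott, 2008, Ch. 4) gives $\|(I-P)g_1\|_{L^2}^2\lesssim\int_{|\omega|\le J}\theta^2S^2$.

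For the third, $k-\tilde k=((I-P)\otimes I)k+(P\otimes(I-P))k$ has Lebesgue norm at most $2\|\rho\|_{L^2}$.

Finally, (14) implies (5) for large $J$. If $\mathsf p(x)$ lists a basis of the range of $P$, then $\tilde k(x,x')=\mathsf p(x)^\top M\mathsf p(x')$ for some $M\succeq0$. Take $\varphi=M^{1/2}\mathsf p$. Each product $\varphi_j\varphi_l$ is piecewise polynomial of degree less than $2L$, so (6) is $O(J^{d_x})$. ∎

### A.4 Proof of Theorem 3

Let $K$ be the context kernel matrix. The vector $\xi=(K+\sigma^2I)^{-1/2}y$ is standard normal and independent of $X$. For a possibly randomized summary $\zeta$ of $C$, put $\bar\xi=\mathbb E[\xi\mid X,\zeta]$.

**Lemma 3.** There are $c_0\in(0,1)$ and $c_1>0$ such that, whenever $\mathbb E|\bar\xi|^2\le m_0$ and $1\le m_0\le c_0n$,

$$
\mathbb E\big\|\bar f-\mathbb E[\bar f\mid X,\zeta]\big\|_\mu^2\ge c_1\beta_n(m_0).
$$

*Proof.* Take an integer $m\le n$ and $J=\lceil m^{1/d_x}\rceil$. Let $\Pi$ project in $L^2(\mu)$ onto the orthogonal complement of $\operatorname{span}(e_1,\dots,e_m)+\operatorname{range}P$. Write $\Pi\bar f=G\xi$, where $G$ depends only on $X$, and put $R=GG^*$. The range of $\Pi$ has codimension $O(m)$, so (10) and (2) give $\mathbb E\operatorname{tr}R\gtrsim\beta_n(m)$.

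We bound $R$ from above in two ways, using that $0\preceq A\preceq A'$ implies $\|A\|_{\rm HS}\le\|A'\|_{\rm HS}$. First, $R\preceq\Pi T\Pi$, so

$$
\|R\|_{\rm HS}^2\le\sum_{j>m}\lambda_j^2\lesssim m^{-2\alpha}/m .
$$

Second, $R\preceq\sigma^{-2}\sum_ig_i\otimes g_i$ with $g_i=\Pi k(\cdot,x_i)=\Pi\rho(\cdot,x_i)$. The $g_i$ are i.i.d., $\mathbb E[g_i\otimes g_i]=\Pi T^2\Pi$, and $\|g_i\|_\mu^2\lesssim m^{-1-2\alpha}$ by (15). Since $m\le n$,

$$
\mathbb E\|R\|_{\rm HS}^2\lesssim n\,m^{-2-4\alpha}+n^2\sum_{j>m}\lambda_j^4\lesssim(nm^{-1-2\alpha})^2/m .
$$

Together these give $\mathbb E\|R\|_{\rm HS}^2\lesssim\beta_n(m)^2/m$.

Let $H=\mathbb E[\bar\xi\bar\xi^\top\mid X]$. Then $0\preceq H\preceq I$, so $\mathbb E\|H\|_F^2\le\mathbb E\operatorname{tr}H\le m_0$. By Cauchy–Schwarz and $\|G^*G\|_F=\|R\|_{\rm HS}$, the error in the lemma is at least

$$
\mathbb E\|G(\xi-\bar\xi)\|_\mu^2=\mathbb E\operatorname{tr}R-\mathbb E\operatorname{tr}(G^*GH)\ge\beta_n(m)\big(c_2-c_3\sqrt{m_0/m}\big)
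$$

for constants $c_2,c_3>0$. Choose $m=\lceil m_0\max(1,4c_3^2/c_2^2)\rceil$. Then $m\le n$ if $c_0$ is small, and $\beta_n(m)\asymp\beta_n(m_0)$. ∎

**Part (a).** Take $J=\lceil d^{1/d_x}\rceil$ and enlarge the summary to $\zeta=(r,P\bar f)$. Given $X$, this is an affine function of $\xi$ of rank at most $m_0=d+\operatorname{rank}P\asymp d$. Thus $\bar\xi$ is an orthogonal projection of $\xi$ of rank at most $m_0$, and $\mathbb E|\bar\xi|^2\le m_0$.

By joint Gaussianity, $Q=\mathrm{Var}(\bar f(x_*)\mid X,x_*,\zeta)$ depends only on $(X,x_*)$. Lemma 3 gives $\mathbb EQ\gtrsim\beta_n(d)$.

The mixture $p'=\mathbb E[p_s\mid X,x_*,\zeta]$ is Gaussian with variance $v+s+Q$. Since $q$ is a function of $(X,x_*,\zeta)$,

$$
\mathcal R_s(q)=\mathbb E\,\mathrm{KL}(p_s\|p')+\mathbb E\,\mathrm{KL}(p'\|q)\ge\frac12\,\mathbb E\log\Big(1+\frac Q{v+s}\Big).\tag{16}
$$

We next show that $Q$ is large with constant probability. Put $\rho_*=(\rho(x_*,x_i))_{i\le n}$. The summary determines $P\bar f$, and $(\bar f-P\bar f)(x_*)=\rho_*^\top(K+\sigma^2I)^{-1}y$. Therefore

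$$
Q\le\rho_*^\top(K+\sigma^2I)^{-1}\rho_*\le\min\big\{\|\Phi(x_*)-\tilde\Phi(x_*)\|^2,\ \sigma^{-2}|\rho_*|^2\big\}.
$$

The first entry of the minimum is the prior variance of $(f-Pf)(x_*)$, which dominates the variance of its conditional mean. It is $O(d^{-\alpha})$ by (14). By (14), (15) and $d\le n$,

$$
\mathbb E|\rho_*|^4\lesssim n^2d^{-2-4\alpha}+nd^{-1-4\alpha}\lesssim(nd^{-1-2\alpha})^2 .
$$

Hence $\mathbb EQ^2\lesssim\beta_n(d)^2$. The Paley–Zygmund inequality gives $\mathbb P(Q\ge\frac12\mathbb EQ)\ge c_4$ for a constant $c_4>0$.

Lemma 1 and (2) give $\mathbb Ev\lesssim N^{-\alpha}$. By Markov's inequality, $v\lesssim N^{-\alpha}$ outside an event of probability $c_4/2$. Both bounds therefore hold with probability at least $c_4/2$. Insert them in (16), and use $\log(1+cu)\ge c\log(1+u)$ for $0<c\le1$. ∎

**Part (b).** This is a rate–distortion argument of the kind used for quantized estimation (Zhu and Lafferty, 2018). We may assume $L_F>0$. Let $\zeta=r+\eta Z$, with $Z$ an independent standard normal vector and $L_F^2\eta^2d=c_1n^{-2\alpha}/4$.

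The Donsker–Varadhan inequality with linear test functions gives

$$
|\bar\xi|^2\le2\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid X,\zeta)\,\|\,\mathcal N(0,I)\big).
$$

By data processing and the capacity of the Gaussian channel (Cover and Thomas, 2006, Ch. 9),

$$
\mathbb E|\bar\xi|^2\le2I(\xi;\zeta\mid X)\le2I(r;\zeta)\le d\log\Big(1+\frac1{d\eta^2}\Big)\le c_5\bar d=:m_0
$$

for a constant $c_5\ge1$. If $\bar d\le c_0n/c_5$, Lemma 3 gives $\mathbb E\|\bar f-F(\zeta)\|_\mu^2\ge c_1\beta_n(m_0)$. On the other hand,

$$
\mathbb E\|F(\zeta)-F(r)\|_\mu^2\le c_1n^{-2\alpha}/4=c_1\beta_n(n)/4\le c_1\beta_n(m_0)/4 .
$$

The triangle inequality yields $\mathbb E\|\bar f-F(r)\|_\mu^2\ge c_1\beta_n(m_0)/4$. Conclude by (3). ∎

### A.5 Proof of Theorem 5(iii)

The SE kernel with lengthscale $\ell$ expands over multi-indices $\mathbf j$ as

$$
k(x,x')=\sum_{\mathbf j}\varphi_{\mathbf j}(x)\varphi_{\mathbf j}(x'),\qquad\varphi_{\mathbf j}(x)=\sqrt\kappa\,e^{-|x|^2/2\ell^2}\frac{x^{\mathbf j}}{\ell^{|\mathbf j|}\sqrt{\mathbf j!}} .
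$$

**Upper bound.** Keep the features with $|\mathbf j|<L$. Then (5) holds, and the width (6) is at most $L^{d_x}+(2L)^{d_x}$. With $u=|x|^2/\ell^2$,

$$
\sum_{|\mathbf j|\ge L}\varphi_{\mathbf j}(x)^2=\kappa e^{-u}\sum_{j\ge L}\frac{u^j}{j!}\le\kappa\frac{(d_x/\ell^2)^L}{L!}.
$$

Apply (8) with $k'=k$ and $L\asymp d^{1/d_x}$.

**Lower bound.** The nonzero eigenvalues of $T$ are those of the Gram operator $(\langle\varphi_{\mathbf j},\varphi_{\mathbf j'}\rangle_\mu)$. Restrict it to $\mathbf j\in\{0,\dots,L-1\}^{d_x}$. The min–max principle and Assumption 1 give

$$
\lambda_{L^{d_x}}\gtrsim\min_{\mathbf j}\big(\ell^{2|\mathbf j|}\mathbf j!\big)^{-1}\,\lambda_{\min}(\mathsf H_L)^{d_x},
$$

where $\mathsf H_L$ is the Gram matrix of $1,x,\dots,x^{L-1}$ on $[0,1]$. The trace of $\mathsf H_L^{-1}$ is the sum of the squared monomial coefficients of the orthonormal shifted Legendre polynomials:

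$$
\operatorname{tr}\mathsf H_L^{-1}=\sum_{j<L}(2j+1)\sum_{i\le j}\binom ji^2\binom{j+i}i^2\le e^{O(L)} .
$$

Thus $\lambda_{L^{d_x}}\ge e^{-O(L\log L)}$, and so $\lambda_{d+1}\ge\exp(-O(d^{1/d_x}\log d))$. Finally, $B_n(d)\ge\lambda_{d+1}^2/(3V)$ for every $n$. Apply Theorem 2. ∎

### A.6 Upper Bound in Theorem 5(iv)

**The posterior variance is rarely small.** Let $g_0$ be smooth and supported in the unit ball, with $0\le g_0\le1$ and $g_0(0)=1$. Put $g=g_0(N^{1/d_x}(\cdot-x_*))$. Sobolev scaling gives $\|g\|^2\lesssim N^\alpha$ in the RKHS. With the weights $a$ of Appendix A.2,

$$
v=\Big\|\Phi(x_*)-\sum_ia_i\Phi(x_i)\Big\|^2+\sigma^2|a|^2,\qquad1=\Big\langle g,\Phi(x_*)-\sum_ia_i\Phi(x_i)\Big\rangle+\sum_ia_ig(x_i).
$$

By Cauchy–Schwarz,

$$
1/v\le\|g\|^2+\sigma^{-2}\sum_{i=1}^ng(x_i)^2\lesssim N^\alpha+n_*,
$$

where $n_*$ counts the context points within distance $N^{-1/d_x}$ of $x_*$. Given $x_*$, this count is binomial with mean $O(n/N)=O(N^\alpha)$. By Chernoff's bound there is a constant $c_6>0$ such that, with $\underline v=c_6N^{-\alpha}$,

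$$
\mathbb E[1/v]\lesssim N^\alpha,\qquad1/v\lesssim n,\qquad\mathbb P(v<\underline v)\le e^{-N^\alpha}.\tag{17}
$$

Fix a sufficiently large constant $d_0$.

**The case $d\le d_0N$.** Predict with mean $\hat f_d$ and the constant variance $\hat t=\mathbb E\|f-\hat f_d\|_\mu^2$. By (9), $\hat t\lesssim d^{-\alpha}+N^{-\alpha}$. By (3), Jensen's inequality and (17),

$$
\mathcal R_0=\tfrac12\mathbb E\log(\hat t/v)\le\tfrac12\log\big(\hat t\,\mathbb E[1/v]\big)\lesssim\log\big(2+(N/d)^\alpha\big).
$$

This has the required order, because $N/d\ge1/d_0$.

**The case $d_0N<d\le n$.** Use the surrogate from Theorem 5(ii), with the notation of Appendix A.2. Keep its mean, and output the variance $\hat v=\max(\tilde v,\underline v)$, where $\tilde v=\tilde t-\sigma^2$. Define

$$
Y=\sigma^{-2}\big(|\Delta\iota|+|\Delta\tilde u|\big)^2 .
$$

We have $\mathbb E|\Delta\iota|^2=n\|k-\tilde k\|_{\mu\otimes\mu}^2$ and $|\Delta\tilde u|^2\le V^2(\tilde\Sigma^{-1}\Delta^2\tilde\Sigma^{-1})_{00}$. Exchangeability and (15) give $\mathbb EY\lesssim nd^{-1-2\alpha}$. By (12), $\delta^2\le Y$.

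By (11) and $\Delta_{00}=0$,

$$
v-\tilde v=t-\tilde t=u^\top\Delta\tilde u=-\tilde a^\top\Delta\iota-a^\top\Delta\tilde u .
$$

Given the locations, the two means predict $f(x_*)$ with mean squared errors $v$ and $v+\delta^2$. The noise alone contributes $\sigma^2|a|^2$ and $\sigma^2|\tilde a|^2$ to these errors. Both contributions are therefore at most $v+Y$, and

$$
(v-\tilde v)^2\le(v+Y)Y .
$$

Suppose $v\ge\underline v$, so that $|v-\hat v|\le|v-\tilde v|$. If $Y\le v$, the last display gives $(v-\hat v)^2/(v\hat v)\le2Y/\underline v$. If $Y>v$, the same bound follows from

$$
\frac{(v-\hat v)^2}{v\hat v}\le\frac{|v-\hat v|}{\min(v,\hat v)}\le\frac{\sqrt2\,Y}{\underline v}.
$$

If instead $v<\underline v$, the variance term in (3) is at most $\frac12\log(\hat v/v)\lesssim\log(2n)$. In all cases the mean term, averaged over the labels, is at most $Y/(2\underline v)$. By (4) and (17),

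$$
\mathcal R_0\lesssim nd^{-1-2\alpha}N^\alpha+\log(2n)\,e^{-N^\alpha}.
$$

The first term equals $(N/d)^{1+2\alpha}$. It is at least $n^{-2\alpha}$, so it absorbs the second. Since $N/d\le1$, it is comparable to $\log(1+(N/d)^{1+2\alpha})$. ∎

### A.7 Lipschitz Recognition Maps

In Definition 2, first project $A$ onto the positive semidefinite cone and $g$ onto the ball of radius $\varrho$. By the resolvent identity, $\Sigma_z$ is then $n$-Lipschitz and $\mu_z$ is $(n+n^2\varrho)$-Lipschitz.

On actual contexts only the predictive mean changes, and by at most $n\sqrt V|g|\mathbf 1\{|g|>\varrho\}$. Since $\mathbb E|g|^4\lesssim1$, the mean square of this change is $O(n^2/\varrho^2)$. By (3), the new divergence is at most $2\mathcal R(q)+O(n^2/\varrho^2)$. Letting $\varrho\to\infty$ shows that Theorem 5(i)–(iii) also holds within the Lipschitz class of Young (2026a).

For Matérn kernels, $\varrho=nd^{1+\alpha}$ suffices, and $\mathbb E|r|^2\lesssim1$. The rate-optimal model therefore belongs to the class of Theorem 3(b), with $L_F$ polynomial in $n$ and $d$.
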